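# Lipschitz Efficient Values in Convex Multiobjective Programming. The Case of $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the efficient solutions of a convex multiobjective program can be chosen so that their value is a Lipschitz function of the right side vector, when the constraints take values in $L_p$ and the objective in $L_q$. We assume closed upper images, uniformly Lipschitz scalar values for a ball of strictly positive weights, and a compactness condition which is automatic for finitely many objectives. If $1<q\le 2\le p<\infty$, such a choice exists, with a bound in which no dimension appears. For every other pair of exponents it can fail to exist. On an open set of a separable constraint space, the resulting sensitivity exists almost everywhere in the Gâteaux sense and gives a dual solution. For $m$ objectives with the sum norm and $n$ constraints with the maximum norm, the loss with respect to the scalar programs is $O(\log m\log n)$.

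**Key words and phrases.** Convex program, sensitivity, dual program, Lipschitz selection, variational principle, Markov chain.

## 1 Introduction

The optimum value of a scalar convex program is a convex function of the right side vector $b$. Under mild conditions it is therefore locally Lipschitz, and its derivatives give dual solutions. With several objectives one must first choose an efficient solution $x_b$ for every $b$, and the value $F(b)=f(x_b)$ need not be continuous even when the weights are kept fixed. Balbás and Jiménez Guerra [2], continuing [1], showed that a homogeneity condition decides whether $-F'(b,-)$ is a dual solution associated to $x_b$. They work with constraints in a Banach lattice and assume that $F$ is differentiable. This leaves a prior question: in which spaces can $F$ be chosen with a bounded sensitivity?

Much of the literature differentiates the whole efficient frontier as a multifunction (see [18] and, recently, [4]), which does not produce a single function $F$. Uniqueness of the value for almost every weight [11] concerns one fixed program. Selection theory does not answer the question either. Efficient sets are not convex, and even for convex sets there is no Lipschitz selector like the Steiner point in infinite dimensions [17]. The general theorems give continuous selections which are pointwise Lipschitz at one point [6] or on a dense set [13], and the parametric form [10] of Ekeland's principle [8] gives only continuous dependence.

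Here we answer the question for the spaces $L_p$, under the regularity conditions of Definition 2.1 (closedness, uniformly Lipschitz scalar values for a ball of weights, and compactness). The weight is allowed to vary with $b$ inside that ball. The main result is Theorem 5.1, which gives a Lipschitz efficient value when the constraints lie in $L_p$, the objective lies in $L_q$ and $1<q\le2\le p<\infty$. Theorem 6.2 shows that this range is exact. Corollary 5.2 gives the factor $\log m\log n$ for ordinary Pareto optimality, where passing through Euclidean norms would cost $\sqrt{mn}$. Theorem 5.3 returns to the duality problem of [2].

These results rest on a Lipschitz form of Ekeland's principle (Theorem 4.1). In the same range of exponents, and without compactness, it also gives Lipschitz selections of Lipschitz multifunctions with convex graph and closed values (Theorem 4.2).

The closest earlier results are Maurey's extension theorem for linear operators [12] and the Lipschitz extension theorem of Ball [3] and Naor, Peres, Schramm and Sheffield [14], which holds for the same exponents. The idea of testing a Lipschitz condition on reversible Markov chains is Ball's. His passage from chains to maps uses convex duality, which is not available for efficient sets. We use instead a fixed point theorem and the square root of the generator of the chain.

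The decomposition in Section 3 is a form of the filling scheme of [7], also known as partial balayage. Its use for weak type bounds of Riesz transforms is due, as far as we recall, to Ouyang, Spector and Stockdale [15]. We claim no novelty for the scalar inequalities of that section, but we prove them in full.

## 2 Preliminaries and notations

Let $\Omega$ be a convex subset of a real vector space, let $Y$ and $Z$ be real Banach spaces ordered by closed convex cones $Y_+$ and $Z_+$, and let $f:\Omega\to Y$ and $g:\Omega\to Z$ be convex. For $b\in Z$ consider the program

$$\text{Min } f(x),\qquad x\in\Omega,\quad g(x)\le b. \tag{2,1b}$$

Its upper image and its scalar values are
$$\Phi(b)=\{f(x):x\in\Omega,\ g(x)\le b\}+Y_+,\qquad V(\lambda,b)=\inf_{y\in\Phi(b)}\lambda(y)\quad(\lambda\in Y^*).$$
The graph of $\Phi$ is convex, so $V$ is convex in $b$. It is concave and upper semicontinuous in $\lambda$.

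A *weight* is a nonzero $\lambda\in Y^*$ which is strictly positive on $Y_+\setminus\{0\}$. A feasible $x$ is *$\lambda$-optimal* if $\lambda f(x)=V(\lambda,b)$. It is then *efficient*, that is, no feasible $x'$ satisfies $f(x)-f(x')\in Y_+\setminus\{0\}$.

**Definition 2.1.** Let $B\subseteq Z$ be convex, let $\kappa>0$, and let $\Lambda\subset Y^*$ be the closed ball with center $\lambda_0$ and radius $\rho>0$. The program is *regular* on $B$ if the following conditions hold.

2.1.1. Every element of $\Lambda$ is a weight, and $\Phi(b)$ is nonempty and closed for every $b\in B$.

2.1.2. For every $\lambda\in\Lambda$, the function $V(\lambda,\cdot)$ is finite and $\kappa$-Lipschitz on $B$.

2.1.3. For every $b\in B$, the bounded subsets of
$$M(b)=\{f(x): x\text{ is }\lambda\text{-optimal in (2,1b) for some }\lambda\in\Lambda\}$$
are relatively compact in norm.

Condition 2.1.3 is automatic if $\dim Y<\infty$. Condition 2.1.2 involves only scalar programs. Since bounded convex functions are Lipschitz on smaller balls, it holds near $b_0$ whenever $f$ is bounded, $\Lambda$ consists of weights and the programs near $b_0$ are feasible. Condition 2.1.1 requires the dual cone to have interior points. This excludes the usual cone of an infinite dimensional $L_q$ with $q>1$.

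We use the dual program of [1] and [2] with a scalar weight $\lambda$. Fix any $e\in Y$ with $\lambda(e)=1$ and put $\pi(y)=y-\lambda(y)e$. An operator $G\in L(Z,Y)$ is dual feasible if $\lambda G\ge0$ on $Z_+$ and
$$\varphi(G)=\inf_{x\in\Omega}\lambda\big(f(x)+Gg(x)\big)>-\infty .$$
Its dual value is $\psi(G)=\varphi(G)e-G(b)$. It is a *$\lambda$-optimal dual solution* if it maximizes $\lambda\psi$. It is *associated* to $x_b$ if moreover $\psi(G)=f(x_b)$.

**Throughout Sections 3 to 5 we suppose that $1<q\le2\le p<\infty$, that $Z$ is a closed subspace of an $L_p$ space and that $Y$ is a closed subspace of an $L_q$ space.** Both may be finite dimensional. The conjugate exponent of $r$ is denoted by $r'$.

## 3 Square roots of Markov chains

Let $I$ be a finite set and $w$ a symmetric probability on $I\times I$ whose marginal $\mu_i=\sum_j w_{ij}$ is strictly positive. The stochastic matrix $P_{ij}=w_{ij}/\mu_i$ is self-adjoint on $L_2(\mu)$. For $|s|\le1$ we have $1-\sqrt{1-s}=\sum_{k\ge1}c_ks^k$, with $c_k>0$ and $\sum c_k=1$. Put
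$$Q=\sum_{k\ge1}c_kP^k,\qquad D=\mathrm{Id}-Q .$$
Then $Q$ is stochastic, is self-adjoint on $L_2(\mu)$, satisfies $\mu Q=\mu$ and depends continuously on $w$. Moreover $D^2=\mathrm{Id}-P$.

These matrices act on functions $u$ from $I$ into any normed space. We write $\nabla u(i,j)=u_i-u_j$. The norms $\|\cdot\|_r$ refer to $\mu$ for functions on $I$ and to $w$ for functions on $I\times I$. For real functions,
$$\langle\nabla u,\nabla v\rangle_w=2\langle(\mathrm{Id}-P)u,v\rangle_\mu=2\langle Du,Dv\rangle_\mu. \tag{3.1}$$

**Lemma 3.1.** *Let $E$ be a normed space, $u:I\to E$ and $t>0$. There exists $z:I\to E$ such that*
$$\|Dz\|_\infty\le t,\qquad \|Dz\|_1\le\|Du\|_1,\qquad \mu\{z\ne u\}\le\|Du\|_1/t .$$

*Proof.* Let $\tau$ be the radial retraction of $E$ onto its ball of radius $t$. The point $(Qz)_i+\tau(u_i-(Qz)_i)$ lies on the segment from $(Qz)_i$ to $u_i$. This formula therefore defines a continuous map of $(\operatorname{conv}u(I))^I$ into itself, which has a fixed point $z$ by Brouwer's theorem.

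Put $x=u-Qz$. Then $(Dz)_i=\tau(x_i)$ and $u_i-z_i=x_i-\tau(x_i)$. Since also $x=Du+Q(u-z)$, we obtain
$$\|(Dz)_i\|+\|u_i-z_i\|=\|x_i\|\le\|(Du)_i\|+\sum_jQ_{ij}\|u_j-z_j\| .$$
Summing against $\mu$ and using $\mu Q=\mu$ gives $\|Dz\|_1\le\|Du\|_1$. Finally $\|(Dz)_i\|\le t$, with equality whenever $z_i\neq u_i$. This gives the other two assertions. ∎

**Lemma 3.2.** *Let $1<r<\infty$ and $A>0$, and suppose that $\|\nabla z\|_r\le A\|Dz\|_r$ for every $z:I\to E$. Then*
$$s\,w\{\|\nabla u\|\ge s\}\le3A\|Du\|_1$$
*for every $u:I\to E$ and $s>0$.*

*Proof.* Take $z$ from Lemma 3.1 with $t=s/A$. We have $\nabla u(i,j)=\nabla z(i,j)$ unless $z\ne u$ at $i$ or at $j$. Hence
$$w\{\|\nabla u\|\ge s\}\le2\mu\{z\ne u\}+s^{-r}A^r\|Dz\|_r^r\le\frac{2\|Du\|_1}{t}+t^{-r}t^{r-1}\|Du\|_1=\frac{3\|Du\|_1}{t}.\qquad∎$$

**Proposition 3.3.** *There is an absolute constant $c$ such that, with $\alpha=c(p-1)$ and $\beta=c/(q-1)$, all functions $b:I\to Z$ and $y:I\to Y$ satisfy*
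$$\|Db\|_1\le\alpha\max_{w_{ij}>0}\|b_i-b_j\|, \tag{3.2}$$
$$s\,w\{\|\nabla y\|\ge s\}\le3\beta\|Dy\|_1\qquad(s>0). \tag{3.3}$$

*Proof.* By (3.1), the kernel of $D$ on real functions consists of the functions which are constant on each connected component of the graph $\{w_{ij}>0\}$. Let $\bar\phi$ be the orthogonal projection of $\phi$ onto this kernel. It is obtained by averaging over the components, so $\|\phi-\bar\phi\|_1\le2\|\phi\|_1$. Define $R\phi=\nabla u$, where $Du=\phi-\bar\phi$. This is a well defined linear operator into $L_2(w)$, and $RDu=\nabla u$.

By (3.1), $R$ has norm at most $\sqrt2$ on $L_2$. By Lemma 3.2 with $E=\mathbf R$ and $r=2$, it has weak type $(1,1)$ with constant $6\sqrt2$. The Marcinkiewicz theorem for $r\le3/2$, followed by the Riesz–Thorin theorem between $3/2$ and $2$, gives
$$\|R\phi\|_r\le\frac c{r-1}\|\phi\|_r\qquad(1<r\le2).$$
Thus $\|\nabla u\|_q\le\beta\|Du\|_q$ for real $u$. Moreover $\langle Du,\phi\rangle_\mu=\frac12\langle\nabla u,R\phi\rangle_w$, so the case $r=p'$ gives $\|Du\|_p\le\alpha\|\nabla u\|_p$.

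Raise these inequalities to the powers $q$ and $p$, and integrate them over the measure spaces underlying $Y$ and $Z$. We get
$$\|\nabla y\|_q\le\beta\|Dy\|_q,\qquad \|Db\|_p\le\alpha\|\nabla b\|_p .$$
The second inequality implies (3.2), because $\mu$ and $w$ are probabilities. The first implies (3.3) by Lemma 3.2 with $E=Y$ and $r=q$. ∎

From now on we write $K=9\alpha\beta=9c^2(p-1)/(q-1)$.

## 4 The basic variational principle

For $h:B\times Y\to\mathbf R$ and $\varepsilon>0$, the set of Ekeland points at $b$ is
$$E_\varepsilon(h,b)=\{y\in Y:\ h(b,y)\le h(b,y')+\varepsilon\|y'-y\|\ \text{ for every }y'\in Y\}.$$

**Theorem 4.1.** *Let $B\subseteq Z$ be convex and let $h:B\times Y\to\mathbf R$ be jointly convex and $\kappa$-Lipschitz in $b$. Suppose that, for every $b\in B$, the function $h(b,\cdot)$ is continuous and bounded below, and the bounded subsets of $E_\varepsilon(h,b)$ are relatively compact. Let $y_0$ minimize $h(b_0,\cdot)$. Then there is a $(K\kappa/\varepsilon)$-Lipschitz map $\sigma:B\to Y$ such that $\sigma(b_0)=y_0$ and $\sigma(b)\in E_\varepsilon(h,b)$ for every $b\in B$.*

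*Proof.* Put $\eta=\varepsilon/3$ and $L=3\alpha\beta\kappa/\eta=K\kappa/\varepsilon$. Define
$$H(b,y)=h(b,y)+2\eta\|y-y_0\|,\qquad E(b)=E_\eta(H,b).$$
The set $E(b)$ is closed and contained in $E_\varepsilon(h,b)$. Taking $y'=y_0$ in its definition gives
$$\eta\|y-y_0\|\le h(b,y_0)-\inf h(b,\cdot)\qquad(y\in E(b)).$$
Hence $E(b)$ is compact and $E(b_0)\subseteq\{y_0\}$.

For $a\in Y$ let $\Theta(b,a)$ be the set of minimizers of $H(b,\cdot)+\eta\|\cdot-a\|$. This function is convex, continuous and coercive, and $Y$ is reflexive. So $\Theta(b,a)$ is nonempty and convex, and $\Theta(b,\cdot)$ has closed graph. The triangle inequality gives $\Theta(b,a)\subseteq E(b)$. It is enough to find an $L$-Lipschitz selection of $E$.

Fix $\delta>0$ and a finite family $(b_i)_{i\in I}$ in $B$. Let $\mathcal E$ be the set of pairs $(i,j)$ with $\|b_i-b_j\|\le\delta$, which contains the diagonal. We first find points $y_i\in E(b_i)$ such that
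$$\|y_i-y_j\|\le L\delta\qquad\text{for every }(i,j)\in\mathcal E. \tag{4.1}$$

The set $C=\prod_i\overline{\operatorname{conv}}\,E(b_i)$ is convex and compact. Fix an integer $N$ with $|\mathcal E|\exp(-\sqrt N)<1$. For $y\in C$, let $w^y$ be the probability on $\mathcal E$ proportional to $\exp(N\|y_i-y_j\|)$. It is symmetric and has a strictly positive marginal. Let $Q^y$ be the corresponding matrix of Section 3. The multifunction
$$y\longmapsto\prod_{i\in I}\Theta\big(b_i,(Q^yy)_i\big)$$
maps $C$ into itself, has closed graph and has nonempty convex values. By the Kakutani–Fan–Glicksberg theorem it has a fixed point $y$. In particular $y_i\in E(b_i)$.

Write $w$, $Q$ and $D$ for the objects attached to this $y$, and $b$ for the family $(b_i)$. The minimality of $y_i$, the Lipschitz condition and the joint convexity give, in this order,
$$\begin{aligned}H(b_i,y_i)+\eta\|(Dy)_i\|&\le H\big(b_i,(Qy)_i\big)\\&\le H\big((Qb)_i,(Qy)_i\big)+\kappa\|(Db)_i\|\\&\le\sum_jQ_{ij}H(b_j,y_j)+\kappa\|(Db)_i\| .\end{aligned}$$
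When we sum against $\mu$, the terms containing $H$ cancel. By (3.2),
$$\eta\|Dy\|_1\le\kappa\|Db\|_1\le\alpha\kappa\delta. \tag{4.2}$$

Let $\Delta=\max_{\mathcal E}\|y_i-y_j\|$. The definition of $w$ gives
$$w\{\|\nabla y\|<\Delta-N^{-1/2}\}\le|\mathcal E|\exp(-\sqrt N).$$
It follows from (3.3) and (4.2) that
$$(\Delta-N^{-1/2})\big(1-|\mathcal E|\exp(-\sqrt N)\big)\le L\delta,$$
the case $\Delta\le N^{-1/2}$ being trivial. As $N\to\infty$, the fixed points have a cluster point in the compact set $\prod_iE(b_i)$, and it satisfies (4.1).

The product $\prod_{b\in B}E(b)$ is compact by Tychonoff's theorem. By (4.1) and the finite intersection property, it contains an element $\sigma_\delta$ such that $\|\sigma_\delta(b)-\sigma_\delta(b')\|\le L\delta$ whenever $\|b-b'\|\le\delta$. Subdividing segments of $B$, we obtain
$$\|\sigma_\delta(b)-\sigma_\delta(b')\|\le L(\|b-b'\|+\delta)\qquad(b,b'\in B).$$
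Any cluster point of $\sigma_\delta$ as $\delta\to0$ is the required selection. ∎

**Remark.** The order $\kappa/\varepsilon$ cannot be improved. For $h(b,y)=|\kappa b-2\varepsilon y|$ on $\mathbf R\times\mathbf R$, the only Ekeland point is $\kappa b/(2\varepsilon)$.

If only feasibility is required, no compactness is needed.

**Theorem 4.2.** *Let $B\subseteq Z$ be convex. Let $\Psi$ be a multifunction from $B$ to $Y$ with convex graph and nonempty closed values, which is $\kappa$-Lipschitz for the Hausdorff distance. Then a $3K\kappa$-Lipschitz selection of $\Psi$ passes through every point $(b_0,y_0)$ of its graph.*

*Proof.* For a finite set $S\subset Y^*$, let $N_S$ be the intersection of the kernels of its elements. Since $Y/N_S$ is finite dimensional, there is a finite dimensional subspace $Y_S\ni y_0$ such that every $y\in Y$ is congruent modulo $N_S$ to a vector of $Y_S$ of norm at most $2\|y\|$. Apply Theorem 4.1 on $B\times Y_S$, with $\varepsilon=1/3$, to
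$$h(b,y)=\operatorname{dist}(y,\Psi(b)+N_S).$$

If $h(b,y)=d>0$, there is $y'\in Y_S$ with $h(b,y')=0$ and $\|y'-y\|<3d$. Hence $h$ vanishes at all the Ekeland points. We obtain a $3K\kappa$-Lipschitz map $\sigma_S$ with $\sigma_S(b_0)=y_0$ and
$$\lambda\sigma_S(b)\ge\inf\lambda(\Psi(b))\qquad(\lambda\in S,\ b\in B).$$
The net $(\sigma_S)$ is pointwise bounded, so it has a pointwise weak cluster point $\sigma$. This map has the same Lipschitz bound and satisfies $\sigma(b_0)=y_0$. The separation theorem gives $\sigma(b)\in\Psi(b)$. ∎

## 5 Efficient values and dual solutions

**Theorem 5.1.** *Let $Z\subseteq L_p$ and $Y\subseteq L_q$ be closed subspaces, with $1<q\le2\le p<\infty$, and suppose that the program is regular on $B$. Then for every $b\in B$ one can choose a weight $\lambda_b\in\Lambda$ and a $\lambda_b$-optimal solution $x_b$ such that $F(b)=f(x_b)$ satisfies*
$$\|F(b)-F(b')\|\le\frac{2K\kappa}{\rho}\,\|b-b'\|\qquad(b,b'\in B).$$
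*Any given $\lambda_0$-optimal solution at a given $b_0\in B$ can be taken as $x_{b_0}$.*

*Proof.* Define
$$h(b,y)=\sup_{\lambda\in\Lambda}\{V(\lambda,b)+(\lambda_0-\lambda)(y)\}.$$
It is finite because $\Phi(b)\neq\emptyset$. It is jointly convex, $\kappa$-Lipschitz in $b$ and $\rho$-Lipschitz in $y$, and $h(b,\cdot)\ge V(\lambda_0,b)$.

For fixed $b$, the function $h(b,\cdot)$ is the conjugate of the proper lower semicontinuous convex function $\theta$ given by $\theta(\xi)=-V(\lambda_0-\xi,b)$ for $\|\xi\|\le\rho$ and $\theta(\xi)=+\infty$ otherwise. Since $0$ is interior to its domain, $\partial\theta(0)\ne\emptyset$, so $h(b,\cdot)$ has a minimizer. If $x_0$ is $\lambda_0$-optimal at $b_0$, then $f(x_0)$ is such a minimizer for $b_0$, because
$$h(b_0,f(x_0))\le\lambda_0f(x_0)=V(\lambda_0,b_0).$$

By Theorem 4.1 and 2.1.3, it is enough to prove that $E_{\rho/2}(h,b)\subseteq M(b)$. Let $y\in E_{\rho/2}(h,b)$. The sum rule for subdifferentials gives $\xi\in\partial_yh(b,y)$ with $\|\xi\|\le\rho/2$, and then $y\in\partial\theta(\xi)$. This says that $\lambda=\lambda_0-\xi$ minimizes over $\Lambda$ the function
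$$\gamma(\lambda')=\lambda'(y)-V(\lambda',b).$$

The function $\gamma:Y^*\to(-\infty,+\infty]$ is convex and $\lambda$ is interior to $\Lambda$, so the minimum is global. It equals zero because $\gamma$ is positively homogeneous. From $\gamma\ge0$ and the separation theorem we get $y\in\Phi(b)$, and $\gamma(\lambda)=0$ gives $\lambda(y)=V(\lambda,b)$.

Write $y=f(x)+a$ with $x$ feasible and $a\in Y_+$. Then $\lambda(a)\le0$, so $a=0$ and $x$ is $\lambda$-optimal. ∎

For ordinary Pareto optimality, the total change of all the objectives is therefore controlled by the scalar programs up to two logarithms.

**Corollary 5.2.** *Consider a convex program with $m\ge2$ objectives and $n\ge2$ constraints, with the usual orders. Suppose that $\Phi(b)$ is nonempty and closed on a convex set $B\subseteq\mathbf R^n$. Suppose also that, for every $\lambda\in[1,2]^m$, the function $V(\lambda,\cdot)$ is finite and $\kappa$-Lipschitz on $B$ for the maximum norm. Then there are Pareto optimal solutions $x_b$, each optimal for a weight in $[1,2]^m$, such that*
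$$\sum_{k=1}^m|f_k(x_b)-f_k(x_{b'})|\le C\kappa\,\log m\,\log n\,\max_j|b_j-b'_j|\qquad(b,b'\in B),$$
*where $C$ is an absolute constant.*

*Proof.* Take $p=2+\log n$ and $q'=2+\log m$. Then $\|\cdot\|_\infty\le\|\cdot\|_p\le3\|\cdot\|_\infty$ on $\mathbf R^n$, and $\|\cdot\|_1\le3\|\cdot\|_q$ on $\mathbf R^m$. The ball of $\ell_{q'}^m$ with center $(3/2,\dots,3/2)$ and radius $1/2$ lies in $[1,2]^m$. Apply Theorem 5.1, in which now $K=9c^2(1+\log n)(1+\log m)$. ∎

**Theorem 5.3.** *Under the assumptions of Theorem 5.1, suppose also that $Z$ is separable and $B$ is open.*

5.3.1. *The function $F$ is Gâteaux differentiable outside a Gaussian null set. At every point of differentiability, $-F'(b,-)$ is a $\lambda_b$-optimal dual solution. It is associated to $x_b$ if and only if $\pi(F(b)-F'(b,b))=0$, where $\pi$ is taken for the weight $\lambda_b$.*

5.3.2. *Suppose that $\Omega$ and $B$ are cones and that $f$ and $g$ are positively homogeneous of the same degree $r\ne0$, as happens in linear programming. Then the solutions can be chosen on $B\setminus\{0\}$ so that $F$ is Lipschitz and homogeneous of degree 1. Outside a Gaussian null set, $-F'(b,-)$ then exists and is a dual solution associated to $x_b$.*

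*Proof.* A Lipschitz map from an open subset of a separable Banach space into a reflexive space is Gâteaux differentiable outside a Gaussian null set [5, Chapter 6]. The rest of 5.3.1 is a pointwise version of the argument in Section 3 of [2].

Let $b$ be a point of differentiability, and put $\lambda=\lambda_b$, $v=V(\lambda,\cdot)$ and $G=-F'(b,-)$. The function $v$ is convex, and $v\le\lambda F$ with equality at $b$. For $z\in Z$ and $t\downarrow0$ this gives
$$v(b+tz)\ge2v(b)-v(b-tz)\ge v(b)-t\lambda G(z)+o(t). \tag{5.1}$$
If $z\in Z_+$, then $v(b+tz)\le v(b)$, so $\lambda G(z)\ge0$.

If $x\in\Omega$ and $z=g(x)-b$, then $(1-t)x_b+tx$ is feasible for $b+tz$. Hence $v(b+tz)\le(1-t)v(b)+t\lambda f(x)$, and (5.1) yields
$$\lambda\big(f(x)+Gg(x)\big)\ge v(b)+\lambda G(b).$$
Thus $G$ is dual feasible and $\lambda\psi(G)\ge v(b)$. On the other hand, every dual feasible $G_1$ satisfies
$$\lambda\psi(G_1)\le\lambda f(x_b)+\lambda G_1(g(x_b)-b)\le v(b).$$
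So $G$ is $\lambda$-optimal and $F(b)-\psi(G)\in\operatorname{Ker}\lambda$. Applying $\pi$ gives $F(b)-\psi(G)=\pi(F(b)-F'(b,b))$, which proves 5.3.1.

In the homogeneous case, if $x$ is $\lambda$-optimal for $b$ and $t>0$, then $t^{1/r}x$ is $\lambda$-optimal for $tb$, with value $tf(x)$. We may therefore replace $F(b)$ by $\|b\|F(b/\|b\|)$. This function is Lipschitz, being the radial extension of a bounded Lipschitz map on a subset of the unit sphere. It satisfies $F'(b,b)=F(b)$ wherever it is differentiable, and the preceding argument applies to it. ∎

**Remark.** The weight must be allowed to vary. Let $\Omega\subset\mathbf R^3$ be the convex hull of the points $(u,1,(2-u)^2)$ with $0\le u\le1$ and $(u,-1,(2-u)^2)$ with $-1\le u\le0$. Put $g(u,s,t)=u$ and $f(u,s,t)=(t+s,t-s)$. For the weight $(1,1)$ and $0<|b|<1$, strict convexity shows that the only optimal solution is $(b,\operatorname{sign}b,(2-b)^2)$. Its value jumps at $b=0$.

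## 6 The remaining exponents

In this section $p,q\in[1,\infty]$ are arbitrary, and $|\cdot|$ denotes the norm of $\ell_2^k$. Consider linear maps $J_0:\ell_2^k\to\ell_p^n$ and $U:\ell_q^m\to\ell_2^k$ such that
$$|v|\le\|J_0v\|\le2|v|,\qquad \tfrac12|v|\le\|U^*v\|\le|v|. \tag{6.1}$$
Then $\|U\|\le1$, and the image under $U$ of the ball of radius $r$ contains the ball of radius $r/2$. Put $Jv=(J_0v,-J_0v)\in\ell_p^{2n}$ and
$$h(b,y)=\|(JUy-b)^+\|\qquad(b\in\ell_p^{2n},\ y\in\ell_q^m).$$
This function is convex, and it is nonincreasing and $1$-Lipschitz in $b$. Moreover $\|J\|\le4$ and $h(Jv,y)=\|J_0(Uy-v)\|$.

**Lemma 6.1.** *Let $r>0$ and let $\sigma$ be an $L$-Lipschitz map from $\{\|b\|<r/4\}$ into $\{\|y\|\le r\}$ such that*
$$h(b,\sigma(b))\le h(b,y')+\tfrac1{10}\|y'-\sigma(b)\|\qquad\text{whenever }\|y'\|\le r. \tag{6.2}$$
*Then there is a linear map $S:\ell_p^{2n}\to\ell_q^m$ with $\|S\|\le L$ and $USJ=\mathrm{Id}$.*

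*Proof.* Let $b=Jv$ with $\|b\|<r/4$, so that $|v|<r/4$. Put $y=\sigma(b)$, and suppose that $d=Uy-v\ne0$. Choose $\bar y$ with $\|\bar y\|\le r$ and $U\bar y=v-rd/(4|d|)$, and put
$$y'=y+\frac{|d|}{|d|+r/4}\,(\bar y-y).$$
Then $\|y'\|\le r$, $Uy'=v$ and $\|y'-y\|\le8|d|$. Since $h(b,y')=0$ and $h(b,y)\ge|d|$, this contradicts (6.2). Hence $U\sigma(Jv)=v$ for all small $v$.

Let $\chi$ be a smooth probability density on $\ell_2^k$ supported near $0$, and let $\sigma_t$ be a mollification of $\sigma$ at a small scale $t$. The operator $S_t=\int\sigma_t'(Jv)\chi(v)\,dv$ has norm at most $L$. For $a\in\ell_2^k$, integration by parts gives
$$US_tJa=-\int U\sigma_t(Jv)\,\partial_a\chi(v)\,dv\ \longrightarrow\ -\int v\,\partial_a\chi(v)\,dv=a$$
as $t\to0$. Any cluster point of $S_t$ has the required properties. ∎

**Theorem 6.2.** *Suppose that $p,q\in[1,\infty]$ do not satisfy $1<q\le2\le p<\infty$.*

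6.2.1. *There are regular programs with $Z$ and $Y$ finite dimensional $\ell_p$ and $\ell_q$ spaces, $B=Z$, $\kappa=3$, $\|\lambda_0\|=1$ and $\rho=1/20$, for which the least Lipschitz constant of a choice of efficient values is arbitrarily large.*

6.2.2. *There is a program with $Z=\ell_p$ and $Y=\ell_q$, regular on $Z$, for which no choice of efficient values is Lipschitz on any neighborhood of $0$.*

*In both cases $Z$ has its usual lattice order.*

*Proof.* We use three classical facts; see [9] for (a) and (b), and [16] for (c).

(a) For every $s\in[1,\infty]$, the space $\ell_2^k$ embeds with distortion at most 2 in some $\ell_s^N$. For an absolute constant $C_0$, one can take $N\le C_0k$ if $s\le2$, and $N\le C_0^k$ if $s=\infty$.

(b) If $2<s\le\infty$ and $N=O(k)$, the least distortion of a linear embedding of $\ell_2^k$ in $\ell_s^N$ tends to infinity with $k$.

(c) In every factorization of the identity of $\ell_2^k$ through $\ell_\infty^N$ or $\ell_1^N$, the product of the norms is at least a fixed positive multiple of $\sqrt k$.

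For every $k$, use (a) to choose maps satisfying (6.1), with $n_k\le C_0k$ if $p<2$ and $m_k\le C_0k$ if $q>2$. Let $h_k$ be the corresponding function $h$, and let $L_k$ be the least norm of an operator $S$ with $USJ=\mathrm{Id}$.

We claim that $L_k\to\infty$. If $p=\infty$ or $q=1$, this follows from (c). If $q>2$, then $SJ$ embeds $\ell_2^k$ in $\ell_q^{m_k}$ with distortion at most $4\|S\|$, and (b) applies. If $p<2$, the same holds for the embedding $(US)^*$ in $\ell_{p'}^{2n_k}$.

Write the elements of $Z=\ell_p$ as $b=(s,b_1,b_2,\dots)$, with $s\in\mathbf R$ and $b_k\in\ell_p^{2n_k}$. Write those of $Y=\ell_q$ as $(y,t)$, with $t\in\mathbf R$, $y=(y_1,y_2,\dots)$ and $y_k\in\ell_q^{m_k}$. Put
$$s_k=2^{-k},\qquad r_k=s_k^2/16,\qquad a_k(s)=-2s_ks-s_k^2,$$
$$C=\{y:\|y_k\|\le r_k\text{ for every }k\},\qquad H(b,y)=\sup_k\{h_k(b_k,y_k)+a_k(s)\}.$$
The set $C$ is convex and compact. The function $H$ is convex and continuous, and it is nonincreasing and $2$-Lipschitz in $b$. Consider the program given by
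$$\Omega=C\times Z,\qquad f(y,z)=(y,H(z,y)),\qquad g(y,z)=z,\qquad Y_+=\{(y,t):\|y\|\le10t\}.$$

Take $\lambda_0(y,t)=t$ and $\rho=1/20$. Since $\|(y,t)\|\le11t$ on $Y_+$, the ball $\Lambda$ consists of weights. The set $\Phi(b)$ is the sum of $Y_+$ and the compact set $\{(y,H(b,y)):y\in C\}$, which contains all the efficient values. Hence the program is regular on $Z$ with $\kappa=3$. Every efficient value $(y,H(b,y))$ satisfies
$$H(b,y)\le H(b,y')+\tfrac1{10}\|y'-y\|\qquad(y'\in C). \tag{6.3}$$

Now let $s=-s_k$ and $b_l=0$ for every $l\ne k$. For $y\in C$ and $l\neq k$ we have
$$a_k(s)-a_l(s)=(s_k-s_l)^2\ge s_l^2/4\ge2r_l\ge h_l(0,y_l).$$
So at these points $H(b,y)=h_k(b_k,y_k)+s_k^2$.

Suppose that a choice of efficient values is $L$-Lipschitz near $0$. For large $k$, restrict it to the points just described with $\|b_k\|<r_k/4$, and take its component $y_k$. By (6.3), this map satisfies Lemma 6.1 with $r=r_k$. Hence $L\ge L_k$ for all large $k$, which is impossible. This proves 6.2.2.

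For 6.2.1, use the same program with a single block, taking $H=h_k$ and $C$ the unit ball of $\ell_q^{m_k}$. By Lemma 6.1, every choice of efficient values has Lipschitz constant at least $L_k$. ∎

**Remark.** For equal numbers of objectives and constraints, the factor $\log^2n$ in Corollary 5.2 cannot be replaced by $o(\log n)$. Take $p=\infty$ and $q=1$, and take both dimensions in (6.1) equal to $N=\lceil C_0^k\rceil$. If $USJ=\mathrm{Id}$, Grothendieck's inequality [16] gives
$$k=\operatorname{tr}(USJ)=\sum_{l,j}S_{lj}\langle Ue_l,J^*e_j\rangle\le2K_G\|S\|,$$
where $e_l$ and $e_j$ are the unit vectors and $K_G$ is Grothendieck's constant.

Consider the constraints $z\le b$ and, for $\|y\|_1\le1$, the $2N$ objectives
$$f(y,z)=\tfrac1{10}(y,-y)+\frac{h(z,y)}{2N}\,(1,\dots,1).$$
For $\lambda\in[1,2]^{2N}$ we have $\lambda f=\xi\cdot y+\tau h$, with $\|\xi\|_\infty\le1/10$ and $1\le\tau\le2$. Hence the corollary applies with $\kappa=2$, and every $\lambda$-optimal solution satisfies (6.2) with $r=1$. The vector $y$ is recovered from $f$ by a linear map of norm 5. By Lemma 6.1, every choice of solutions with weights in $[1,2]^{2N}$ has a value with Lipschitz constant at least $k/(10K_G)$, which is of order $\log N$.

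## 7 Conclusions

For regular convex programs with constraints in $L_p$ and objective in $L_q$, a Lipschitz efficient value is guaranteed exactly when $1<q\le2\le p<\infty$ (Theorems 5.1 and 6.2). In that range its Lipschitz constant is bounded in terms of the exponents, the Lipschitz constant of the scalar values and the freedom allowed to the weight. On open sets of separable spaces, the differentiability assumed in [2] can therefore be obtained almost everywhere, in the Gâteaux sense and with a scalar weight depending on $b$. For regular homogeneous programs on an open cone, the choice can also be made so that the sensitivity gives an associated dual solution almost everywhere (Theorem 5.3).

Three questions are not settled here. We do not know whether the compactness condition 2.1.3 can be removed throughout this range, as it can for feasible selections (Theorem 4.2). We do not know whether $L_p$ and $L_q$ can be replaced by arbitrary 2-uniformly smooth and 2-uniformly convex spaces. Finally, for $m=n$ the optimal factor in Corollary 5.2 lies between the orders $\log n$ and $\log^2n$, and we have not determined it.

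## References

[1] Balbás, A. and P. Jiménez Guerra: Sensitivity analysis for convex multiobjective programming in abstract spaces. *Journal of Mathematical Analysis and Applications*, 202 (1996), 645-658.

[2] Balbás, A. and P. Jiménez Guerra: Sensitivity in multiobjective programming by differential equations methods. The case of homogeneous functions. In *Advances in Multiple Objective and Goal Programming*. Springer-Verlag, Berlin, 1997.

[3] Ball, K.: Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 2 (1992), 137-172.

[4] Bao, N.X.D. and T.H. Cao: Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints. arXiv:2606.28965, 2026.

[5] Benyamini, Y. and J. Lindenstrauss: *Geometric nonlinear functional analysis*, Vol. 1. American Mathematical Society, Providence, 2000.

[6] Borwein, J.M. and A.L. Dontchev: On the Bartle-Graves theorem. *Proceedings of the American Mathematical Society*, 131 (2003), 2553-2560.

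[7] Chacon, R.V. and D.S. Ornstein: A general ergodic theorem. *Illinois Journal of Mathematics*, 4 (1960), 153-160.

[8] Ekeland, I.: On the variational principle. *Journal of Mathematical Analysis and Applications*, 47 (1974), 324-353.

[9] Figiel, T., J. Lindenstrauss and V.D. Milman: The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139 (1977), 53-94.

[10] Georgiev, P.G.: Parametric Ekeland's variational principle. *Applied Mathematics Letters*, 14 (2001), 691-696.

[11] Klemenc, J. and A. Scagliotti: Trade-off invariance for weighted scalarizations in multi-objective optimization. arXiv:2606.24493, 2026.

[12] Maurey, B.: Un théorème de prolongement. *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, 279 (1974), 329-332.

[13] Messerschmidt, M.: A pointwise Lipschitz selection theorem. arXiv:1611.08435, 2016.

[14] Naor, A., Y. Peres, O. Schramm and S. Sheffield: Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134 (2006), 165-197.

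[15] Ouyang, Y., D. Spector and C.B. Stockdale: A dimension-free weak-type (1,1) bound for the vector Riesz transform. Preprint, 2026 (cited from memory; no result of it is used).

[16] Pisier, G.: *Factorization of linear operators and geometry of Banach spaces*. American Mathematical Society, Providence, 1986.

[17] Przesławski, K. and D. Yost: Continuity properties of selectors and Michael's theorem. *Michigan Mathematical Journal*, 36 (1989), 113-134.

[18] Tanino, T.: Sensitivity analysis in multiobjective optimization. *Journal of Optimization Theory and Applications*, 56 (1988), 479-499.
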